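\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\triangleq}

\title{The Price of Interpolation: Fast SGD, Intrinsic Dimension\\ and the Test Error of Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-parametrized models trained by Stochastic Gradient Descent (SGD) fit their training data exactly, and they do so quickly. Ma, Bassily and Belkin explained the speed, and left open why the resulting interpolants predict well. For kernel machines, existing explanations rely on special input distributions or on strong assumptions about the features.

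In this paper we give an explanation based on the training time and the intrinsic dimension of the data. Let $\sigma^2V_n$ be the test loss added by interpolating $n$ labels with noise variance $\sigma^2$.
\begin{itemize}
\item For every kernel and input distribution, $V_n$ is governed by the exponent at which the number of SGD epochs grows with $n$. The two are equal when the test loss is suitably reweighted. Without reweighting they agree on average over $n$, up to a factor that measures how unevenly the training effort is spread over the examples.
\item For the Laplace kernel and deep ReLU neural tangent kernels, on \emph{any} distribution of intrinsic dimension $d$ on the unit sphere of $\R^D$, we have $V_n=O(\log^2(2+D/k)/k)$ whenever this ratio is at most one. Here $k=\min\{d,\log n\}$.
\end{itemize}
On average over large $n$, the order $1/d$ is tight up to logarithmic factors for each such distribution, and $V_n=O(1/\sqrt{k})$ however large $D$ is. Intrinsic dimension is defined through covering numbers and pairwise distances. We assume no density, smooth manifold, symmetry or independence of coordinates. The results extend to arbitrary bounded targets and to classification.
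\end{abstract}

\section{Introduction}

A standard recipe in supervised learning is to choose a model with more parameters than examples and to run SGD until the training loss is essentially zero. Ma, Bassily and Belkin~\cite{MBB18} showed that this \emph{interpolation} regime is computationally favorable. A constant step size gives exponential convergence, and all mini-batch sizes below a critical value $m^*$ are about equally efficient. They also pointed to the statistical puzzle behind the recipe: nothing in their analysis says why an interpolant should be accurate on new data. The puzzle is sharpest when the labels are noisy, and it is already present for kernel machines. The Laplace kernel fits even random labels in few epochs, yet on partly corrupted labels its test error stays close to the best possible~\cite{BMM18}.

Much has been learned since. Interpolation is known to be harmless for linear regression with suitable independent sub-Gaussian features~\cite{BLLT20}, and for kernels on spherical or product distributions when $n$ is polynomial in the dimension~\cite{LR20,LRZ20,GMMM21,XHM22}. The bounds of~\cite{BS24,MS24} cover general kernels, but require control of the eigenfunctions, which depend on the distribution. In a fixed dimension $d$ the price of interpolation is known to be positive~\cite{RZ19,Buc22,HHLS23}, while the upper bound of~\cite{BS24} grows with $n$. Mallinar et al.~\cite{MSA22} predicted that for the Laplace kernel and the ReLU neural tangent kernel (NTK) this price is of order $\sigma^2/d$. Their derivation replaces the eigenfunctions by independent Gaussian variables. A bound of that order was proved in~\cite{BHM18} for a different method, piecewise linear interpolation on a triangulation.

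Real inputs are not uniform on a sphere, and their eigenfunctions are unknown. What can be measured is the training time and the distances between examples. We show that these are enough.

We first consider an arbitrary kernel and an arbitrary distribution. Let $T_n$ be the area under the SGD training curve on random labels, measured in epochs, and let $\sigma^2V_n$ be the test loss due to label noise. Theorem~\ref{thm:law} gives two precise forms of the relation
\[
V_n\;\approx\;\frac{\mathrm{d}\log T_n}{\mathrm{d}\log n}.
\]
Thus the speed of SGD and the harmlessness of interpolation are closely tied: noise costs little when doubling the data barely increases the number of epochs.

We then turn to our main result, on the Laplace kernel and the NTK. Suppose that the inputs lie on the unit sphere of $\R^D$ and have intrinsic dimension $d$, in the sense of covering numbers and of the probability that two examples are close. Up to factors logarithmic in $D$, there are two regimes.
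\begin{enumerate}
\item (high dimension) For $n\le e^d$, the number of epochs is $O(\sqrt{\log n})$ and $V_n=O(1/\log n)$.
\item (fixed dimension) For $n\ge e^d$, the number of epochs is of order $\sqrt d\,n^{1/d}$ and $V_n=O(1/d)$. On average over large $n$, $V_n$ is also at least of order $1/d$.
\end{enumerate}
The constants do not depend on $n$, $d$ or $D$. This establishes the order predicted in~\cite{MSA22} for a class of distributions that includes irregular densities, Lipschitz surfaces, fractals and large mixtures. To our knowledge, no earlier bound shows that interpolation is nearly harmless in this generality.

The main step is to show that the inverse of the kernel matrix is nearly diagonal. We do this with a deterministic commutator inequality, which takes the place of random matrix estimates.

Section~\ref{sec:general} treats general kernels. Section~\ref{sec:laplace} contains the upper bound for the Laplace kernel and the NTK, its tightness, and its consequences for regression and classification. Section~\ref{sec:disc} relates the results to reported experiments and lists their limitations.

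\section{Preliminaries}

Let $\phi$ be a measurable feature map into a separable Hilbert space $\HH$, with $\norm{\phi(x)}=1$. The kernel is $\ip{\phi(x)}{\phi(x')}$. The pairs $(x_i,y_i)$, $i\ge0$, are independent and identically distributed. Those with $1\le i\le n$ form the training set, and $x_0$ is the test point. We write $f^*(x)=\E[y\mid x]$ and assume $\mathrm{Var}(y\mid x)\le\sigma^2$. Logarithms are natural, $\norm{\cdot}_F$ is the Frobenius norm, $\norm{Z}_q=(\E|Z|^q)^{1/q}$, and $\E[Z;A]=\E[Z\mathbf 1_A]$.

\begin{assumption}[Over-parametrization]\label{a:over}
For each $n$ under consideration, $\phi(x_0),\dots,\phi(x_n)$ are almost surely linearly independent.
\end{assumption}

We use the following quantities.
\begin{itemize}
\item The \emph{interpolant} is $f_n=\ip{w^*}{\phi(\cdot)}$, where $w^*$ has the least norm subject to $f_n(x_i)=y_i$ for $1\le i\le n$. If $\sum_{j=1}^nu_j\phi(x_j)$ is the projection of $\phi(x_0)$ onto the span of the training features, then $f_n(x_0)=\sum_ju_jy_j$.
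\item The \emph{noise factor} is $V_n\defeq\E\norm{u}^2$.
\item The \emph{residual} $P_n\in(0,1]$ is the squared distance from $\phi(x_0)$ to that span. We put $T_n\defeq\E[1/P_n]$, which is non-decreasing in $n$.
\item The \emph{bias} on a function $g$ is $B_n[g]\defeq\sum_ju_jg(x_j)-g(x_0)$.
\end{itemize}
Conditioning on the inputs gives
\begin{equation}\label{eq:bv}
\E\big(f_n(x_0)-f^*(x_0)\big)^2\le\E B_n[f^*]^2+\sigma^2V_n,
\end{equation}
with equality if $\mathrm{Var}(y\mid x)\equiv\sigma^2$. The left side is the excess of the test loss over the Bayes loss.

If $f^*=\ip{w}{\phi(\cdot)}$, then $B_n[f^*]$ has the law of $-\ip{w}{r_{n+1}}$, where $r_1,r_2,\dots$ are the unnormalized Gram--Schmidt vectors of $\phi(x_1),\phi(x_2),\dots$. These are orthogonal and have norm at most one. Hence
\begin{equation}\label{eq:bessel}
|B_n[f^*]|\le\norm w,\qquad \sum_n\E B_n[f^*]^2\le\norm{w}^2 .
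\end{equation}
The main difficulty therefore lies in $V_n$.

Let $K$ be the kernel matrix of all $n+1$ points $x_0,\dots,x_n$, and let $Q\defeq K^{-1}$. Block inversion gives the classical leave-one-out formulas (see, e.g.,~\cite{Dub83}):
\begin{equation}\label{eq:loo}
Q_{00}=\frac1{P_n},\qquad Q_{0j}=-\frac{u_j}{P_n}\quad(j\ge1),\qquad Q_{00}-\frac{Q_{0n}^2}{Q_{nn}}=\frac1{P_{n-1}}.
\end{equation}

\section{Fast SGD and Test Error: General Kernels}\label{sec:general}

Let $\cL(w)=\frac1n\sum_{i=1}^n(\ip{w}{\phi(x_i)}-y_i)^2$. Let $H$ be the empirical second moment operator of the training features, and $\lambda_1$ its largest eigenvalue. We run mini-batch SGD from $w_0=0$ with the step size of~\cite{MBB18}:
\[
w_{t+1}=w_t-\eta H_m(w_t-w^*),\qquad \eta=\frac{m}{1+(m-1)\lambda_1}.
\]
Here $H_m$ is the second moment operator of $m$ training features drawn afresh with replacement. The critical batch size is $m^*=1+1/\lambda_1$. We measure the training time by the area under the training curve, in epochs:
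\[
A_m\defeq\frac mn\sum_{t\ge0}\E_{\mathrm{SGD}}\,\cL(w_t).
\]
By convexity, the averaged iterate has expected loss at most $\epsilon$ after $A_m/\epsilon$ epochs. A related area is used for model selection in~\cite{LSR20}.

Our first theorem identifies $T_n$ with this training time. It also shows that random labels are the slowest to fit.

\begin{theorem}[Training time]\label{thm:time}
Under Assumption~\ref{a:over}, $A_1=\norm{w^*}^2/n$, and $A_1/2\le A_m\le2A_1$ for all $m\le m^*$. For every distribution with $|y|\le1$ we have $\E A_1\le T_{n-1}$, with equality when the labels are uniform random signs independent of the inputs.
\end{theorem}

\begin{proof}
We use the one-step computation of~\cite{SV09,MBB18}. Put $z_t=w_t-w^*$, so that $\cL(w_t)=\ip{z_t}{Hz_t}$. Since $\E H_m^2=\frac1mH+\frac{m-1}mH^2$,
\[
\norm{z_t}^2-\E\big[\norm{z_{t+1}}^2\mid z_t\big]
=2\eta\cL(w_t)-\frac{\eta^2}{m}\Big(\cL(w_t)+(m-1)\norm{Hz_t}^2\Big).
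\]
The right side lies between $\eta\cL(w_t)$ and $2\eta\cL(w_t)$, and equals $\cL(w_t)$ for $m=1$. The vector $z_t$ stays in the range of $H$, so $\E_{\mathrm{SGD}}\norm{z_t}^2\to0$. Summing over $t$ and using $1\le m/\eta\le2$ proves the first sentence.

For the second, take $x_0,\dots,x_n$ as the training set, so that $\norm{w^*}^2=y^TQy$. We may assume $T_n<\infty$. Then
\[
\frac{\E\,y^TQy}{n+1}=\E[y_0^2Q_{00}]+n\,\E[y_0y_nQ_{0n}].
\]
For random signs this equals $T_n$. In general it suffices to show that the last term is not positive. Condition on $x_1,\dots,x_{n-1}$. Let $r_0,r_n$ be the components of $\phi(x_0),\phi(x_n)$ orthogonal to their features, and let $\rho$ be the cosine of the angle between $r_0$ and $r_n$. The $\{0,n\}$ block of $Q$ is the inverse of the Gram matrix of $r_0,r_n$. Thus
\[
-y_0y_nQ_{0n}=\frac{y_0y_n}{\norm{r_0}\norm{r_n}}\cdot\frac{\rho}{1-\rho^2}
=\sum_{l\text{ odd}}\Big\langle\frac{y_0\,r_0^{\otimes l}}{\norm{r_0}^{l+1}},\frac{y_n\,r_n^{\otimes l}}{\norm{r_n}^{l+1}}\Big\rangle .
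\]
Each term is the inner product of two conditionally i.i.d.\ vectors, so its mean is non-negative. The absolute values of the terms sum to at most $|Q_{0n}|\le(Q_{00}+Q_{nn})/2$, which justifies taking means term by term.
\end{proof}

The next theorem connects the training time to the test loss.

\begin{theorem}[Noise factor and growth of the training time]\label{thm:law}
Let Assumption~\ref{a:over} hold.
\begin{enumerate}
\item If $T_n<\infty$, then
\[
\frac{\E\big[\norm u^2/P_n\big]}{\E[1/P_n]}=\gamma_n\defeq\frac{n\,(T_n-T_{n-1})}{T_n}.
\]
\item Let $0<t_M\le\dots\le t_N=t_{N+1}$ be any numbers, for instance $t_n=T_n$ for $n\le N$. Suppose that
\[
\tfrac12\,\E\big[(tP_n)^2+(tP_n)^{-2}\big]\le\chi\qquad\text{for }M\le n\le N\text{ and }t\in\{t_n,t_{n+1}\}.
\]
Put $\bar\chi=\chi+\sqrt{\chi^2-1}$. Then
\[
\frac1{\bar\chi}\log\frac{t_N}{t_M}-\Big(1-\frac1{\bar\chi}\Big)
\;\le\;\sum_{n=M+1}^N\frac{V_n}{n}\;\le\;\chi\log\frac{t_N}{t_M}+\sqrt{\chi^2-1}.
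\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $P=1/Q_{00}=P_n$, $P'=1/Q_{nn}$ and $\rho^2=Q_{0n}^2/(Q_{00}Q_{nn})$. By~\eqref{eq:loo},
\[
u_n^2=\rho^2P/P',\qquad P_n=(1-\rho^2)P_{n-1}.
\]
Exchanging $x_0$ and $x_n$ preserves the joint law, fixes $\rho^2$, and exchanges $P$ and $P'$. Together with the symmetry of the training points, this gives item~1:
\[
\E\big[\norm u^2/P\big]=n\,\E[\rho^2/P']=n\,\E[\rho^2/P]=n\,\E[1/P_n-1/P_{n-1}].
\]

For item~2, let $g_+(s)=\cosh 2s$ and $g_-(s)=e^{-2|s|}$. We first show that for every $t>0$,
\begin{equation}\label{eq:step}
\E\int_{\log tP_n}^{\log tP_{n-1}}g_-(s)\,ds\;\le\;\frac{V_n}n\;\le\;\E\int_{\log tP_n}^{\log tP_{n-1}}g_+(s)\,ds .
\end{equation}
The interval of integration has length $\ell=-\log(1-\rho^2)\ge\rho^2$, and $V_n/n=\E u_n^2$. We have
\[
u_n^2\le\int_0^\ell\frac{tPe^s}{tP'e^s}\,ds\le\frac12\int_0^\ell\big[(tPe^s)^2+(tP'e^s)^{-2}\big]ds .
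\]
After taking means we may replace $P'$ by $P$, which gives the upper bound in~\eqref{eq:step}. The same symmetry gives $\E u_n^2=\frac12\E[\rho^2(P/P'+P'/P)]\ge\E\rho^2$. The integral of $g_-$ over an interval of length $\ell$ is largest when the interval is centered at zero, and then it equals $1-e^{-\ell}=\rho^2$. This gives the lower bound.

Now take $t=t_n$ in~\eqref{eq:step}. For $g=g_\pm$ and $G(s)=\int_0^sg$, the sum over $n$ of the integrals is
\begin{equation}\label{eq:tele}
G(\log t_MP_M)-G(\log t_NP_N)+\sum_{n=M+1}^N\int_{\log t_{n-1}}^{\log t_n}g(s+\log P_{n-1})\,ds .
\end{equation}
By the hypothesis and the convexity of $g_+$, each random argument $Z$ of $g$ or $G$ in~\eqref{eq:tele} satisfies $\E g_+(Z)\le\chi$. Since $g_-=g_+-\sqrt{g_+^2-1}$ is a convex decreasing function of $g_+$, Jensen's inequality gives $\E g_-(Z)\ge1/\bar\chi$. This bounds the sum in~\eqref{eq:tele} in both cases.

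It remains to bound the two boundary terms. For $g_+$ we have $\E|G(Z)|=\frac12\E\sqrt{g_+(Z)^2-1}\le\frac12\sqrt{\chi^2-1}$, by concavity. For $g_-$ we have $\E|G(Z)|=\frac12(1-\E g_-(Z))\le\frac12(1-1/\bar\chi)$.
\end{proof}

\noindent\textbf{The factor $\chi$.} On random labels, example $i$ contributes $Q_{ii}$ to the expected value of $\norm{w^*}^2$, and hence to the work of SGD. This contribution has the law of $1/P_n$. So $\chi\ge1$ measures how unevenly the work is spread over the examples. As $\chi\to1$, the two bounds in item~2 coincide.

Item~1 is close in spirit to the analysis of Liang and Recht~\cite{LRe23}, who bound online mistakes through the increments of $\norm{w^*}^2$. The use of exchangeability here isolates the part of the loss that lies above the noise level.

\subsection{Relation to the Gaussian predictions}

The predictions of~\cite{SDKD23,MSA22} are stated through the eigenvalues $\mu_i$ of the kernel. One solves $\sum_i\mu_i/(\mu_i+\xi)=n$ for $\xi$ and predicts $1+V_n\approx n/(n-\sum_i\mu_i^2/(\mu_i+\xi)^2)$. Differentiating the first equation turns this into $V_n\approx-\mathrm{d}\log(n\xi)/\mathrm{d}\log n$. Theorem~\ref{thm:law} is a rigorous counterpart for the true features, with $T_n$ in place of $1/(n\xi)$.

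As a check, take standard Gaussian features in $\R^D$ with $D>n+2$; the proof of Theorem~\ref{thm:law} does not use $\norm\phi=1$. Then $T_n=1/(D-n-2)$ and $\gamma_n=n/(D-n-1)$, which is exactly $V_n$.

\section{How Harmless is Interpolation: Laplace and Neural Tangent Kernels on Data of Intrinsic Dimension $d$}\label{sec:laplace}

In this section we answer two questions for specific kernels:
\begin{itemize}
\item How large is $V_n$ at a given sample size, in terms of the geometry of the inputs?
\item Is that bound tight, and what remains of it when the ambient dimension is very large?
\end{itemize}

\paragraph{Kernels.} The inputs now lie on the unit sphere of $\R^D$. We allow $D=\infty$, meaning $\ell^2$. The kernel is $\kappa(\ip{x}{x'})$, where $\kappa(t)=\sum_{l\ge0}b_lt^l$ and $\kappa(1)=1$. Its feature map is $\phi(x)=(\sqrt{b_l}\,x^{\otimes l})_{l\ge0}$.

\begin{assumption}[Kernel]\label{a:ker}
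All $b_l$ are positive, and $b_l=b\,l^{-3/2}+O(l^{-5/2})$ for some $b>0$.
\end{assumption}

The following claim is verified in the appendix by the method of Chen and Xu~\cite{CX21}.

\begin{claim}\label{c:ker}
Assumption~\ref{a:ker} holds for the Laplace kernel $e^{-\norm{x-x'}/h}$ with any bandwidth $h>0$. It also holds for the normalized NTK of a fully connected ReLU network of any depth with a bias in the first layer.
\end{claim}

\paragraph{Inputs.} We ask that two standard notions of dimension, the correlation dimension~\cite{GP83} and the box-counting dimension, have a common value.

\begin{assumption}[Intrinsic dimension]\label{a:dim}
There are real numbers $d\ge8$ and $\Lambda\ge2$ such that for all $0<r\le1$:
\begin{enumerate}
\item[(a)] $\Pr(\norm{x_0-x_1}\le r)\le(\Lambda r)^d$;
\item[(b)] the support can be partitioned into at most $r^{-d}$ Borel sets of diameter at most $\Lambda r$.
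\end{enumerate}
\end{assumption}

The uniform distribution on a $d$-dimensional sphere satisfies this with an absolute constant $\Lambda$. One may then multiply it by any density bounded by $B^d$, map it into the unit sphere of $\R^D$ by any $B$-bi-Lipschitz map, and mix up to $B^d$ of the resulting distributions. The assumption still holds, with $\Lambda$ depending only on $B$. It also holds for any Ahlfors regular fractal measure of dimension $d$. Part~(b) will not be used when $n\le e^d$.

Throughout this section, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\Lambda$. For $n\ge e^8$ we set
\[
k\defeq\min\{d,\log n\},\qquad \omega\defeq\min\{k,\ \log(2+D/k)\}.
\]

\subsection{Upper bound at a given sample size}

\begin{theorem}[Price of interpolation]\label{thm:main}
Under Assumptions~\ref{a:ker} and~\ref{a:dim}, for every $n\ge e^8$ we have $V_n\le C\omega$. If moreover $\omega^2\le k$, then
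\[
V_n\;\le\;C\,\frac{\log^2(2+D/k)}{k}.
\]
\end{theorem}

For example, if $D=O(d)$ then $V_n=O(1/d)$ for all $n\ge e^d$.

By~\eqref{eq:loo}, $\norm u^2=P_n^2\sum_{j\ge1}Q_{0j}^2$. We prove the theorem through three lemmas. The first bounds $K$ from below, the second bounds $P_n$ from above, and the third bounds the entries of a truncated inverse between distant points.

We begin with some notation. Put $\delta\defeq e\,n^{-1/k}\in(0,1]$, so that $n=(e/\delta)^k$. Since $k\le d$, Assumption~\ref{a:dim}(a) gives
\begin{equation}\label{eq:ball}
\Pr(\norm{x_0-x_1}\le r)\le(\Lambda r)^k\qquad\text{for all }r>0.
\end{equation}
For every $r\in[\delta,1]$, the support can be partitioned into at most $r^{-k}$ cells of diameter at most $\Lambda r$. If $k=d$, this is Assumption~\ref{a:dim}(b). If $k=\log n$, then $\delta=1$ and one cell suffices.

Let $R(J)$ be the dimension of the space of polynomials of degree less than $J$ in $D$ variables. Fix $J$ to be the largest integer in $[1,k]$ with $R(J)\le e^{k/2}$, and write $R=R(J)$. The piecewise polynomials on the above partition then have dimension at most
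\begin{equation}\label{eq:rank}
R\,r^{-k}\le n\,e^{-k/2}(\delta/r)^k .
\end{equation}
We also have
\begin{equation}\label{eq:J}
k/J\le C\omega .
\end{equation}
Indeed, $s=k/J$ lies in $[1,k]$, and $s\le2$ if $J+1>k$. Otherwise $e^{k/2}<\binom{D+J}{J}\le(e(1+D/J))^J$. This gives $s/2<1+\log s+\log(1+D/k)$, and hence $s\le C\log(2+D/k)$.

\begin{lemma}\label{l:low}
Almost surely $K\succeq\diag(p_0,\dots,p_n)$, where the $p_i>0$ are functions of $x_0,\dots,x_n$ that are permuted when the points are permuted. For $p_-\defeq c\,\delta/\sqrt k$ with a suitable $c$,
\[
\E\big[p_0^{-4};\,p_0<p_-\big]\le8e^{-k}p_-^{-4}.
\]
In particular, Assumption~\ref{a:over} holds, $Q\preceq\diag(1/p_i)$, and $\norm{1/P_n}_4\le\norm{1/p_0}_4\le2/p_-$.
\end{lemma}

\begin{proof}
The first step is a version of Ball's bound for distance matrices~\cite{Bal92}. On $\R^q$, let $f$ be the multiple of $(1-\norm z^2)_+$ with unit $L^2$ norm. Integration in polar coordinates gives $\int\norm{\nabla f}^2=q(q+4)/2$. The function $\psi(z)=\int f(w)f(w+z)\,dw$ is radial, takes values in $[0,1]$, and satisfies
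\[
1-\psi(z)=\tfrac12\norm{f-f(\cdot+z)}_{L^2}^2\le\tfrac{q+4}{4}\norm z^2 .
\]
Hence $\int_0^\infty(1-\psi(z/t))\,dt=A\norm z$ with $0<A\le\sqrt{q+4}$.

Take points $z_i\in\R^q$ and numbers $a_i$ with $\sum_ia_i=0$. Let $\Delta_i$ be the distance from $z_i$ to the nearest other point. Then
\begin{equation}\label{eq:bump}
-A\sum_{i,j}a_ia_j\norm{z_i-z_j}=\int_0^\infty\Big\lVert\sum_ia_if(\cdot-z_i/t)\Big\rVert_{L^2}^2dt\ge\frac12\sum_ia_i^2\Delta_i,
\end{equation}
because for $t<\Delta_i/2$ the support of the $i$-th summand meets no other support.

Next we remove the dependence on $D$ by a random projection. Let $q=4\lceil k/2\rceil$, and let $\Pi$ be an independent standard Gaussian linear map from the span of the points to $\R^q$. Then $\norm{\Pi z}$ has the law of $\zeta\norm z$, where $\zeta^2$ is chi-squared with $q$ degrees of freedom. We have $\E\zeta\le\sqrt q$. Also $\E\zeta^{-q/2}=\prod_{i=1}^{q/4}(q-2i)^{-1}\le(q/2)^{-q/4}$, so $\E\zeta^{-k}\le k^{-k/2}$ by Jensen's inequality.

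Given $v\in\R^{n+1}$, apply~\eqref{eq:bump} to the points $\Pi x_0,\dots,\Pi x_n,0$ with coefficients $v_0,\dots,v_n,-\sum_iv_i$. Averaging over $\Pi$ and using $\sqrt{q(q+4)}\le3k$ gives
\[
\sum_{i,j}v_iv_j\big(2-\norm{x_i-x_j}\big)\ge\frac1{6k}\sum_{i=0}^nv_i^2\,\E_\Pi\Delta_i .
\]
On the sphere, $2-\norm{x-x'}=2-\sqrt{2-2t}$ with $t=\ip{x}{x'}$, and the Taylor coefficients of this function are $O((l+1)^{-3/2})$. By Assumption~\ref{a:ker}, $\kappa(t)-c(2-\sqrt{2-2t})$ has non-negative coefficients for small $c$, so it is a positive semidefinite kernel. Therefore $K\succeq\diag(p_i)$ with $p_i=c\,\E_\Pi\Delta_i/(6k)$. These numbers are positive because the points are almost surely distinct.

By~\eqref{eq:ball} and a union bound over the other $n$ points and the origin,
\[
\Pr(\Delta_0\le t)\le(n+1)(\Lambda t)^k\,\E\zeta^{-k}\le2n\big(\Lambda t/\sqrt k\big)^k .
\]
If $\E_\Pi\Delta_0\le t$, then $\Delta_0\le2t$ with conditional probability at least $1/2$. Thus $\Pr(p_0\le t)\le4n(C\sqrt k\,t)^k$. With $p_-=\delta/(e^2C\sqrt k)$, this reads $\Pr(p_0\le p_-/s)\le4(es)^{-k}$. Integrating over $s\ge1$ and using $k\ge8$ completes the proof.
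\end{proof}

The other two lemmas use local polynomial approximation of the features. The proof of the following claim is in the appendix.

\begin{claim}\label{c:poly}
Let $S$ be a subset of the unit sphere with diameter at most $\varrho$, and suppose that $\theta\defeq l\varrho^2/J\le1/8$. There is a polynomial map $\pi$ of degree less than $J$ such that $\norm{x^{\otimes l}-\pi(x)}^2\le4(6\theta)^J$ for all $x\in S$.
\end{claim}

\begin{lemma}\label{l:up}
For $p_+\defeq C\delta/\sqrt J$ with a suitable $C\ge1$, we have $\E[P_n^4;\,P_n>p_+]\le Cp_+^4/k^2$. In particular, $\norm{P_n}_4\le Cp_+$.
\end{lemma}

\begin{proof}
Fix $r\in[\delta,1]$ and a cell of diameter at most $\Lambda r$. Approximate $x^{\otimes l}$ by Claim~\ref{c:poly} if $24\,l\Lambda^2r^2/J<1$, and by zero otherwise. On this cell, $\phi$ is then approximated by a polynomial map of degree less than $J$, with squared error at most
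\[
\sum_lb_l\min\{1,\,24\,l\Lambda^2r^2/J\}\le\tau\defeq Cr/\sqrt J .
\]
The values of this map lie in a subspace of dimension at most $R$.

Consider any $2R$ sample points in the cell, with kernel matrix $K'$. Its $R$ smallest eigenvalues sum to at most $2R\tau$, so $\tr(K'^{-1})\ge R/(2\tau)$. Some diagonal entry of $K'^{-1}$ is therefore at least $1/(4\tau)$. The feature of the corresponding point $x_i$ is within squared distance $4\tau$ of the span of the others, and so $1/Q_{ii}\le4\tau$. It follows that each cell contains fewer than $2R$ points with $1/Q_{ii}>4\tau$.

Put $r=s\delta$ and $p_+=4\tau/s$. By exchangeability and~\eqref{eq:rank},
\[
\Pr(P_n>sp_+)\le2e^{-k/2}s^{-k}\qquad\text{for }1\le s\le1/\delta .
\]
Integrating gives $\E[P_n^4;\,p_+<P_n\le p_+/\delta]\le4e^{-k/2}p_+^4$. Since $P_n\le1$, the event $P_n>p_+/\delta$ contributes at most $2e^{-k/2}\delta^k\le2e^{-k/2}k^2p_+^4$. The lemma follows because $k^4e^{-k/2}$ is bounded.
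\end{proof}

Let $h(s)\defeq1/\max\{s,p_-\}$, and let $F\defeq h(K)$ be the truncated inverse of $K$. The next lemma is the central step. Its first half adapts the comparison of Dirichlet forms that underlies the Stroock--Varopoulos inequality~\cite{Var85}. Here the Dirichlet form lives on the eigenvectors of $K$.

\begin{lemma}\label{l:loc}
Suppose that $J\ge4$ and $\sqrt k\,(3/4)^J\le1$. Then
\[
\E\sum_{i,j}F_{ij}^2\norm{x_i-x_j}^2\le\frac{Cn\delta^2}{J\,p_-^2}.
\]
\end{lemma}

\begin{proof}
Let $s_\alpha$ and $v_\alpha$ be the eigenvalues and orthonormal eigenvectors of $K$. Let $X_a$ be the diagonal matrix of the $a$-th coordinates of $x_0,\dots,x_n$, and put $W_{\alpha\beta}=\sum_a(v_\alpha^TX_av_\beta)^2\ge0$. For two functions $f,g$, consider the Frobenius inner product of the commutators $[X_a,f(K)]$ and $[X_a,g(K)]$, summed over $a$. Evaluating it in the standard basis and in the eigenbasis gives
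\begin{equation}\label{eq:comm}
\sum_{i,j}f(K)_{ij}\,g(K)_{ij}\norm{x_i-x_j}^2=\sum_{\alpha,\beta}W_{\alpha\beta}\big(f(s_\alpha)-f(s_\beta)\big)\big(g(s_\alpha)-g(s_\beta)\big).
\end{equation}
Since $\max\{s,p_-\}\ge\sqrt{sp_-}$, for all $s,s'>0$ we have
\[
p_-^2\big(h(s)-h(s')\big)^2\le\frac{(s-s')^2}{ss'}=-(s-s')\Big(\frac1s-\frac1{s'}\Big).
\]
Applying~\eqref{eq:comm} to both sides yields
\begin{equation}\label{eq:cacc}
p_-^2\sum_{i,j}F_{ij}^2\norm{x_i-x_j}^2\le-\sum_{i,j}Q_{ij}K_{ij}\norm{x_i-x_j}^2 .
\end{equation}

Put $\nu_l\defeq b_l\sum_{i,j}Q_{ij}\ip{x_i}{x_j}^l$. Each $\nu_l$ is the trace of a product of two positive semidefinite matrices, so $\nu_l\ge0$. Also $\sum_l\nu_l=\tr(QK)=n+1$. With $t=\ip{x_i}{x_j}$,
\[
-K_{ij}\norm{x_i-x_j}^2=(2t-2)\kappa(t)=-2b_0+2\sum_{l\ge1}(b_{l-1}-b_l)t^l .
\]
Assumption~\ref{a:ker} gives $b_{l-1}-b_l\le Cb_l/l$. Hence the right side of~\eqref{eq:cacc} is at most $C\sum_{l\ge1}\nu_l/l$.

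Let $l^*\defeq J/(8\Lambda^2\delta^2)$. We show next that little of the mass of $(\nu_l)$ lies far below $l^*$:
\begin{equation}\label{eq:modes}
\E\sum_{1\le l\le\epsilon l^*}\nu_l\le Cn\,\epsilon^{3/2}\qquad\text{for }0<\epsilon\le1 .
\end{equation}
We may assume $L\defeq\epsilon l^*\ge1$. Let $\Phi$ be the matrix with rows $(\sqrt{b_l}\,x_i^{\otimes l})_{1\le l\le L}$. The sum in~\eqref{eq:modes} equals $\norm{Q^{1/2}\Phi}_F^2$. Since $\Phi\Phi^T\preceq K$, all singular values of $Q^{1/2}\Phi$ are at most one.

Use the partition with $r=\min\{1,\delta\epsilon^{-1/4}\}\in[\delta,1]$. Then $L\Lambda^2r^2/J\le\sqrt\epsilon/8$, so Claim~\ref{c:poly} applies on every cell for every $l\le L$. It gives $\Phi=\Phi'+\Psi$, where $\Phi'$ has rank at most $Rr^{-k}$ and each row of $\Psi$ has squared norm at most
\[
4\sum_{1\le l\le L}b_l\Big(\frac{3\sqrt\epsilon}{4}\cdot\frac lL\Big)^J\le CL^{-1/2}(3/4)^J\epsilon^{J/2}.
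\]
Bound the first $\mathsf{rank}(\Phi')$ singular values of $Q^{1/2}\Phi$ by one, and the rest by the Eckart--Young theorem. With $Q\preceq\diag(1/p_i)$, this gives
\[
\norm{Q^{1/2}\Phi}_F^2\le Rr^{-k}+\norm{Q^{1/2}\Psi}_F^2\le Rr^{-k}+CL^{-1/2}(3/4)^J\epsilon^{J/2}\sum_i\frac1{p_i}.
\]
Lemma~\ref{l:low} gives $\E[1/p_i]\le C\sqrt k/\delta$, and $L^{-1/2}\le C\delta\epsilon^{-1/2}$. So the mean of the second term is at most $Cn\sqrt k\,(3/4)^J\epsilon^{(J-1)/2}\le Cn\epsilon^{3/2}$.

For the first term we use~\eqref{eq:rank}. If $r<1$, it is at most $n\epsilon^{k/4}\le n\epsilon^2$. If $r=1$, it is at most $ne^{-k/2}\delta^k\le Cn\delta^4/k^2\le Cn\epsilon^2$, because $\epsilon\ge1/l^*\ge\delta^2/k$. This proves~\eqref{eq:modes}.

Finally, split the range $l\le l^*$ into the intervals $(2^{-i-1}l^*,2^{-i}l^*]$. Then
\[
\E\sum_{l\ge1}\frac{\nu_l}{l}\le\frac{n+1}{l^*}+\sum_{i\ge0}\frac{2^{i+1}}{l^*}\,Cn\,2^{-3i/2}\le\frac{Cn}{l^*}\le\frac{Cn\delta^2}{J}.\qedhere
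\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}:}
By Lemma~\ref{l:low} and Weyl's monotonicity theorem, $\tr\,g(K)\le\sum_ig(p_i)$ for every non-increasing function $g$. Take $g(s)=s^{-4}$, and then $g(s)=s^{-2}\mathbf 1_{s<p_-}$. With exchangeability, this gives
\begin{equation}\label{eq:weyl}
\E(Q^4)_{00}\le Cp_-^{-4},\qquad \E\norm{Q-F}_F^2\le8(n+1)e^{-k}p_-^{-2}.
\end{equation}
Let $Y=\sum_{j\ge1}Q_{0j}^2$, so that $V_n=\E[P_n^2Y]$. Since $Y^2\le((Q^2)_{00})^2\le(Q^4)_{00}$, we have $\norm Y_2\le Cp_-^{-2}$. Lemma~\ref{l:up} and~\eqref{eq:J} now give the first bound:
\[
V_n\le\norm{P_n}_4^2\norm Y_2\le Cp_+^2/p_-^2\le Ck/J\le C\omega .
\]

Suppose that $\omega^2\le k$. Then $\omega=\log(2+D/k)$, and $J\ge c\sqrt k$ by~\eqref{eq:J}. So Lemma~\ref{l:loc} applies once $k$ exceeds a constant. For smaller $k$ the second bound follows from the first, because $\omega\ge\log2$.

Call an index $i$ crowded if another sample point lies within distance $\delta/(e^2\Lambda)$ of $x_i$. By~\eqref{eq:ball}, this has probability at most $n(\delta/e^2)^k=e^{-k}$. Every row of $F$ has squared norm at most $p_-^{-2}$. Using this for crowded rows and Lemma~\ref{l:loc} for the others, we get
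\[
\frac1{n+1}\,\E\sum_{i\ne j}F_{ij}^2\le\frac{e^{-k}}{p_-^2}+\frac{C}{Jp_-^2}.
\]
Together with~\eqref{eq:weyl} and $e^{-k}\le1/J$, this gives $\E Y\le C/(Jp_-^2)$. Therefore, by Lemma~\ref{l:up},
\[
V_n\le p_+^2\,\E Y+\E[P_n^4;\,P_n>p_+]^{1/2}\norm Y_2\le C\,\frac{p_+^2}{p_-^2}\Big(\frac1J+\frac1k\Big)\le\frac{Ck}{J^2}\le\frac{C\omega^2}{k}.
\]
This completes the proof.\hfill$\square$

\subsection{Training time, tightness and large ambient dimension}

Theorem~\ref{thm:main} must depend on $D$ in some way. For uniform inputs on the sphere and $n$ proportional to $D$, the noise factor stays bounded away from zero although $k\to\infty$~\cite{XHM22}. Theorem~\ref{thm:law} implies that such peaks are rare, whatever the value of $D$. It also supplies a lower bound. Define the average on a logarithmic scale
\[
\overline V_M\defeq\frac1{Z_M}\sum_{M<n\le M^2}\frac{V_n}{n},\qquad Z_M\defeq\sum_{M<n\le M^2}\frac1n .
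\]

\begin{theorem}[Training time and two-sided bound]\label{thm:avg}
Let Assumptions~\ref{a:ker} and~\ref{a:dim} hold, with $D\le\infty$. Let $M\ge e^8$ be an integer, and evaluate $k$ and $\omega$ at $n=M$. Then
\[
c\sqrt{k/\omega}\;M^{1/d}\le T_M\le C\sqrt k\;M^{1/d}
\]
and
\[
\frac{c}{d\sqrt\omega}-\frac2{\log M}\;\le\;\overline V_M\;\le\;\frac{C\sqrt\omega}{k}\;\le\;\frac{C}{\sqrt k}.
\]
\end{theorem}

\begin{proof}
For $M\le n\le M^2$, the value of $k$ at $n$ is between one and two times its value at $M$, and $\omega/k$ is non-increasing in $n$. Also $n^{-1/d}\le\delta\le e\,n^{-1/d}$. Lemmas~\ref{l:low} and~\ref{l:up}, with~\eqref{eq:J}, therefore give
\[
\norm{P_n}_2\le C\sqrt{\omega/k}\;n^{-1/d},\qquad \norm{1/P_n}_2\le C\sqrt k\;n^{1/d}.
\]
The bounds on $T_M$ follow from $1/\E P_M\le T_M\le\norm{1/P_M}_2$.

Apply Theorem~\ref{thm:law} with $N=M^2$ and $t_n=\sqrt k\,\omega^{-1/4}n^{1/d}$. Its hypothesis holds with $\chi=C\sqrt\omega$, and $\log(t_N/t_M)=(\log M)/d$. Since $\bar\chi\le2\chi$,
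\[
\frac{\log M}{2\chi d}-1\le Z_M\overline V_M\le\chi\Big(\frac{\log M}{d}+1\Big).
\]
It remains to use $\frac12\log M\le Z_M\le\log M$ and $\omega\le k$.
\end{proof}

\noindent\textbf{When interpolation is harmless.} Keep $\kappa$ and $\Lambda$ fixed, and let $M\to\infty$ along any sequence of distributions that satisfy Assumption~\ref{a:dim}, in any ambient dimensions. By Theorem~\ref{thm:avg}, $\overline V_M\to0$ if and only if $d\to\infty$. For targets of bounded norm, the corresponding average of the squared bias is $O(1/M)$ by~\eqref{eq:bessel}.

\subsection{Arbitrary targets and classification}

We now add the bias to Theorem~\ref{thm:main}. Let $\bar f_n$ be $f_n$ clipped to $[-1,1]$. If the labels lie in this interval, $\bar f_n$ still interpolates them.

\begin{theorem}[Excess test loss]\label{thm:risk}
Let Assumptions~\ref{a:ker} and~\ref{a:dim} hold, with $n\ge e^8$ and $\omega^2\le k$.
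\begin{enumerate}
\item If $f^*=\ip{w}{\phi(\cdot)}$, then
\[
\E\big(f_n(x_0)-f^*(x_0)\big)^2\le C\Big(\frac{\sigma^2\omega^2}{k}+\frac{\norm w^2}{\sqrt n}\Big).
\]
\item For any conditional distribution of the labels with $|y|\le1$,
\[
\E\big(\bar f_n(x_0)-f^*(x_0)\big)^2\le\frac{C\sigma^2\omega^2}{k}+C\inf_{w\in\HH}\Big(\frac{\norm w}{\sqrt n}+\sqrt\omega\,\norm{f^*(x_0)-\ip{w}{\phi(x_0)}}_4\Big).
\]
For a fixed distribution, the infimum tends to zero as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify a function $g$ with the vector $(g(x_i))_{i=0}^n$. By~\eqref{eq:loo}, $B_n[g]=-P_n(Qg)_0$. By Lemma~\ref{l:low}, $\sum_ip_i(Qg)_i^2\le g^TQKQg=g^TQg$. The Cauchy--Schwarz inequality and exchangeability give
\begin{equation}\label{eq:bias}
\big(\E|B_n[g]|\big)^2\le\E\Big[\frac{P_n^2}{p_0}\Big]\;\E\big[p_0(Qg)_0^2\big]\le\frac{Cp_+^2}{p_-}\cdot\frac{\E\,g^TQg}{n+1}.
\end{equation}
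Here $p_+^2/p_-\le C\sqrt k/J\le C\omega/\sqrt k\le C$.

If $g=\ip{w}{\phi(\cdot)}$, then $g^TQg\le\norm w^2$, so $\E|B_n[g]|\le C\norm w/\sqrt n$. Combined with~\eqref{eq:bv}, the first bound in~\eqref{eq:bessel} and Theorem~\ref{thm:main}, this proves item~1.

For a general $g$ we have $\E\,g^TQg/(n+1)\le\E[g(x_0)^2/p_0]\le2\norm{g(x_0)}_4^2/p_-$. So~\eqref{eq:bias} gives $\E|B_n[g]|\le C\sqrt\omega\,\norm{g(x_0)}_4$. The map $s\mapsto\min\{s^2,4\}$ is $4$-Lipschitz, and hence
\[
\big(\bar f_n(x_0)-f^*(x_0)\big)^2\le\Big(\sum_ju_j\big(y_j-f^*(x_j)\big)\Big)^2+4\,|B_n[f^*]| .
\]
The first term has mean at most $\sigma^2V_n$. Splitting $f^*$ into $\ip{w}{\phi(\cdot)}$ and a remainder proves the inequality in item~2.

Finally, $\omega^2\le k$ forces $D<\infty$. All $b_l$ are positive, so every polynomial on the sphere has the form $\ip{w}{\phi(\cdot)}$. Polynomials are dense in $L^4$, and $\omega$ is constant for $n\ge e^d$. Thus the infimum tends to zero.
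\end{proof}

\noindent\textbf{Classification.} Let $y\in\{-1,1\}$ and predict the sign of $f_n$. The excess error over the Bayes classifier is $\E[|f^*|;\,\mathrm{sign}\,f_n\ne\mathrm{sign}\,f^*]$. On this event, $|f^*|\le|\bar f_n-f^*|$. Under the conditions of Theorem~\ref{thm:risk}, the excess error is therefore at most $C\omega/\sqrt d+o(1)$ as $n\to\infty$, for every distribution of the labels. If $|f^*|\ge a>0$ everywhere, as with deterministic labels flipped at a fixed rate below $1/2$, it is at most $C\omega^2/(ad)+o(1)$.

\section{Relation to Experiments and Limitations}\label{sec:disc}

We report no new experiments. In~\cite{MBB18}, the test error decreases with the training error as SGD approaches interpolation. In~\cite{BMM18}, the Laplace kernel fits random labels quickly and tolerates label noise. Theorems~\ref{thm:avg} and~\ref{thm:risk} derive both fast fitting and tolerance to noise from one property of the inputs, their high intrinsic dimension.

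Theorem~\ref{thm:law} also makes a prediction that can be tested. When $\chi$ is close to one, doubling the training set should multiply the area under the random-label training curve, in epochs, by about $2^{V_n}$.

Several questions remain. Assumption~\ref{a:dim} imposes a single dimension, so it does not cover mixtures of parts with different dimensions when $n\gg e^d$. We do not know the best power of $\omega$ in our bounds, and we have not optimized the constants. The lower bound is proved only on average over $n$. Finally, the statements about the NTK concern the infinite-width kernel, and say nothing about networks that learn features.

\appendix

\section{Proof of Claim~\ref{c:ker}}

We use the following case of singularity analysis~\cite[Chapter~VI]{FS09}. Suppose that $\kappa$ is analytic at every point of the closed unit disc except $1$. Suppose also that near $1$ it is an analytic function of $z=\sqrt{1-t}$ with derivative $-a<0$ at $z=0$. Then $b_l=\frac{a}{2\sqrt\pi}\,l^{-3/2}+O(l^{-5/2})$.

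The Laplace kernel is $\kappa(t)=e^{-a\sqrt{1-t}}$ with $a=\sqrt2/h$, and it satisfies these conditions. Its coefficients are positive because $\kappa=e^{-a}\exp(a(1-\sqrt{1-t}))$, and $1-\sqrt{1-t}$ has positive coefficients in all degrees $l\ge1$.

For the NTK~\cite{JGH18}, the bias is included by giving the network the input $(x,1)/\sqrt2$. The inner product of two such inputs is $s=(1+t)/2$. Let
\[
\kappa_0(s)=1-\frac{\arccos s}{\pi},\qquad \kappa_1(s)=s\,\kappa_0(s)+\frac{\sqrt{1-s^2}}{\pi}.
\]
With $j\ge1$ hidden layers, the normalized kernel is $\Theta_j(s)/(j+1)$, where
\[
\Sigma_0=\Theta_0=s,\qquad \Sigma_i=\kappa_1(\Sigma_{i-1}),\qquad \Theta_i=\Theta_{i-1}\,\kappa_0(\Sigma_{i-1})+\Sigma_i .
\]
Both $\kappa_0$ and $\kappa_1$ have non-negative Taylor coefficients that sum to one. Hence $\Theta_j$ has non-negative coefficients in $s$ and is analytic for $|s|<1$. This region contains every $t\ne1$ with $|t|\le1$.

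Near $s=1$, both functions are analytic in $z'=\sqrt{1-s}=z/\sqrt2$, with
\[
\kappa_0=1-\tfrac{\sqrt2}{\pi}z'+O(z'^3),\qquad \kappa_1=1-z'^2+O(z'^3).
\]
By induction, $\sqrt{1-\Sigma_i}=z'+O(z'^2)$ is analytic in $z'$. So is $\Theta_j$, whose linear coefficient is $-\frac{\sqrt2}{\pi}\cdot\frac{j(j+1)}2<0$. This gives the required asymptotics. In particular, $\Theta_j$ is not a polynomial, so infinitely many of its coefficients in $s$ are positive. Substituting $s=(1+t)/2$ then makes every coefficient in $t$ positive.\hfill$\square$

\section{Proof of Claim~\ref{c:poly}}

We may assume $\theta>0$. Fix $o\in S$, and for $x\in S$ put $z=x-o$. Then $\norm z\le\varrho$ and $\ip{o}{z}=-\norm z^2/2$. For complex $\zeta$, expand
\[
(o+\zeta z)^{\otimes l}=\sum_i\zeta^i\pi_i(z),
\]
where $\pi_i$ is a homogeneous polynomial map of degree $i$. On the circle $|\zeta|=s$ with $s\ge1$,
\[
\norm{o+\zeta z}^2=1+(s^2-\operatorname{Re}\zeta)\norm z^2\le e^{2s^2\varrho^2}.
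\]
Cauchy's estimate gives $\norm{\pi_i(z)}\le s^{-i}e^{ls^2\varrho^2}$. Choose $s^2=1/(2\theta)\ge4$, so that $ls^2\varrho^2=J/2$. For $\pi(x)=\sum_{i<J}\pi_i(x-o)$ we obtain
\[
\norm{x^{\otimes l}-\pi(x)}\le\sum_{i\ge J}s^{-i}e^{J/2}\le2(2e\theta)^{J/2}\le2(6\theta)^{J/2},
\]
as claimed.\hfill$\square$

\end{document}
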